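# Data-driven MPC without a system order: terminal ingredients and the required amount of data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model predictive control (MPC) of a linear time-invariant (LTI) plant from one noisy input-output record, when no bound on the order or the lag exists. The plant may be unstable and infinite-dimensional. We assume only that some unknown controller stabilizes it with a known gain $\gamma$ and time constant $\tau$. For sufficiently exciting data with small noise, we prove an approximate fundamental lemma whose constants involve no system order. It yields an MPC scheme whose terminal cost matrix is $\gamma^2I$ and whose terminal set is a ball. For an explicit horizon and region of initial conditions, the scheme satisfies input and output constraints, is exponentially stabilizing, and is nearly optimal. For fixed $\gamma$ and fixed numbers of inputs and outputs, about $\tau^2$ samples suffice at noise level $\tau^{-3}$. With at least two inputs and two outputs, and $\gamma$ above an absolute constant, this is optimal up to logarithmic factors among all methods that return an LTI controller with a worst-case guarantee. The lower bound covers open-loop experiments from rest and feedback experiments from an unknown initial condition. For a single input and a plant initially at rest, the optimal length is about $\tau$.

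## 1. Introduction

The fundamental lemma of Willems et al. (2005) describes the length-$L$ trajectories of a controllable system of order $n$ by one record whose input is persistently exciting of order $L+n$. It underlies data-driven MPC (Coulson et al., 2019; Berberich et al., 2021a). Berberich et al. (2021b) showed how to compute a terminal cost and a terminal set for such schemes from exact data. Their design uses an extended state of $l$ past samples and needs $pl=n$, where $p$ is the number of outputs. Berberich and Allgöwer (2024) list the removal of this restriction as an open problem.

For unconstrained output feedback, the case $pl>n$ has been treated by reducing the extended state (Alsalti et al., 2023; Kristović et al., 2026) or augmenting the plant (Li et al., 2024). MPC with noisy data has been analyzed without terminal ingredients by Bongard et al. (2023) and with them by Yang et al. (2026). Quantitative fundamental lemmas are due to Coulson et al. (2022) and Berberich et al. (2022). All of these results concern plants of finite order and use the order, the lag, or a bound on one of them. A physical plant rarely has a finite order, and its weak modes cannot be resolved from noisy data.

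We ask what has to be known about a plant instead, and how much data is then needed. Our only prior knowledge is that the control specification is achievable: some controller gives closed-loop gain $\gamma$ and time constant $\tau$. We obtain three results.

1. **A fundamental lemma without an order** (Theorem 4). Under explicit bounds on excitation and noise, one record approximates all trajectories with bounded coefficients. A large initial transient enters only logarithmically.
2. **Terminal ingredients without a design step** (Theorem 6). With such data and a long enough horizon, the same terminal cost and terminal set work for every plant in the class.
3. **The optimal data length** (Theorem 10 and Corollary 11). In the settings named in the abstract, it is nearly linear in $\tau$ for one input, and nearly quadratic for several inputs and outputs. The quadratic lower bound holds even for plants of order at most $\tau$, which are determined by $O(\tau)$ exact samples.

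Using properties of a stabilizing controller as prior knowledge goes back to Mårtensson (1985) in adaptive control. Tse et al. (1993) studied asymptotic worst-case identification, including unstable plants. Wakaiki (2025) and López-Montero (2026) study data informativity and the fundamental lemma in infinite dimensions. The closest finite-sample result we know is that of Zhang et al. (2025). Their bound does not depend on the state dimension. It uses many experiments from rest, excludes poles on the unit circle, requires a small-gain condition on the stable part, and does not treat constraints. None of these restrictions is needed below.

Section 2 describes the setting and Section 3 proves the fundamental lemma. Section 4 treats the MPC scheme, Section 5 determines the data length, and Section 6 concludes.

#### Notation

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. Signals are sequences on $\mathbb Z$ that vanish at all sufficiently negative times. We identify $w$ with $\sum_kw_kz^k$, so that $z$ is the unit delay and products are convolutions. The $\ell_2$ norm is $\|w\|_2$, and $\|w\|_{[a,b)}$ is its restriction to $a\le k<b$. The stacked samples $w_a,\dots,w_b$ are $w_{[a,b]}$. For a function $f$, $\|f\|_\infty$ is the supremum of $|f|$ on the unit disc, and $\langle f\rangle_r$ is the mean of $f$ over $|z|=r$. The Hankel matrix of $u$ with $T$ block rows is $H_T(u)$, and $\sigma_{\min}(H)=\min_{|x|=1}|x^\top H|$.

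## 2. Preliminaries

We first define the class of plants and the noise model, and then state the control problem.

### 2.1 Plants without an order

A *plant* is a real $p\times m$ formal power series $G$, that is, an arbitrary causal impulse response. Its trajectories form the space $\mathcal B=\{w=(u,y): y=Gu\}$. An *LTI controller* is a real $m\times p$ formal power series $K$ such that $I-K(0)G(0)$ is invertible. The four closed-loop transfer functions form the matrix

$$
\Pi=\begin{bmatrix}I\\G\end{bmatrix}(I-KG)^{-1}\begin{bmatrix}I&-K\end{bmatrix}.
$$

We say that $K$ *stabilizes* $G$ if $\Pi$ is analytic on a neighborhood of the closed unit disc.

**Definition 1.** Let $\gamma,\tau\ge1$ and $\rho=e^{-1/\tau}$. The class $\mathcal G(\gamma,\tau)$ consists of all plants for which some $K$ with $K(0)=0$ makes $\Pi$ analytic with $|\Pi(z)|\le\gamma$ on $|z|<1/\rho$.

This is the robustness margin of Georgiou and Smith (1990) with a prescribed decay rate. Consider any exponentially stabilizable and detectable system $x_{k+1}=Ax_k+Bu_k$, $y_k=Cx_k+Du_k$ with bounded operators on a Hilbert space. An observer-based controller shows that it belongs to some $\mathcal G(\gamma,\tau)$.

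The series $K$ and $\Pi$ are unknown and appear only in proofs. The map $\Pi$ is a causal projection onto $\mathcal B$. If $w$ agrees with a trajectory before time $t$, then $\Pi w$ agrees with $w$ before time $t$. Since $K(0)=0$, the two signals also have the same input at time $t$.

**Lemma 2.** Let $G\in\mathcal G(\gamma,\tau)$ and $0\le\rho\,\omega_{k+1}\le\omega_k$ for all $k$. Then $\sum_k\omega_k^2|(\Pi w)_k|^2\le\gamma^2\sum_k\omega_k^2|w_k|^2$.

*Proof.* Parseval's identity and causality give the claim for $\omega_k=\rho^{-k}\mathbf 1_{k\le j}$, with $j\le\infty$. In general, $\rho^{2k}\omega_k^2$ is nonincreasing. It is therefore a nonnegative combination of the sequences $\mathbf 1_{k\le j}$. ∎

For a horizon $L$, we fix $\omega_k=\rho^{-k}$ for $k<0$, $\omega_k=1$ for $0\le k<L$, and $\omega_k=0$ for $k\ge L$. We write $\|w\|_\omega^2=\sum_k\omega_k^2|w_k|^2$.

### 2.2 Noise and initial conditions

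Measured signals have the form $w=w^0+d$ with $w^0\in\mathcal B$. This covers input disturbances and output noise directly.

It also covers process disturbances and a nonzero initial state in a realization that $K$ stabilizes internally. Let $d$ be the response of the loop with $K$ to the same initial state and disturbances. Then $w-d\in\mathcal B$ by linearity. Hence $d$ consists of a decaying transient and stably filtered disturbances, even when $w$ grows exponentially.

### 2.3 Problem setting

We want to steer $w$ to zero subject to $w_t\in\mathbb W=\mathbb U\times\mathbb Y$, where $\mathbb W$ is closed and convex with $0$ in its interior. After scaling, a positive definite quadratic stage cost in $u$ and $y$ becomes $|w_t|^2$, and $\mathbb W$ contains the unit ball. Definition 1 refers to the scaled signals.

One record $w^d=(u^d,y^d)=w^0+d$ on $[0,N)$ is available, with all three signals zero for $k<0$.

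**Assumption 3.** We are given $\delta\in(0,1/4]$, $\chi\ge1$, $\sigma>0$ and positive integers $L,l,T$. With $S=L+2l$, they satisfy

$$
l\ge\tau\log(8\gamma\chi\tau/\delta),\tag{1}
$$

$$
\sigma_{\min}\big(H_T(u^d_{[l,N-1]})\big)\ge\sigma,\qquad \|u^d\|_2\le\chi\sigma,
$$

$$
\|d\|_{[0,l)}\le\chi\sigma,\qquad \|d\|_{[l,N)}\le\frac{\delta\sigma}{16\gamma\sqrt S}.
$$

The first $l$ samples may be heavily corrupted, which accommodates the initial transient. The input may be generated in open or closed loop.

## 3. Data-driven parametrization without an order

This section shows that the record approximately parametrizes $\mathcal B$. Define

$$
(H\alpha)_k=\sum_{j=S}^{N-1}\alpha_j\,w^d_{j+k-L+1},\qquad k<L.\tag{2}
$$

Thus $H$ is a Hankel matrix in which each column retains its whole recorded past. Put $\beta=\sigma/(4\gamma)$.

**Theorem 4.** Let $G\in\mathcal G(\gamma,\tau)$, and let Assumption 3 hold with

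$$
T\ge300\,mS^2\log(16m\chi S).\tag{3}
$$

Then:

i) For every $\alpha$ there is $w\in\mathcal B$ with $\|H\alpha-w\|_\omega\le\delta\beta|\alpha|$.

ii) For every finitely supported $v$ there is $\alpha$ with $\beta|\alpha|\le\|v\|_2$ and $\|H\alpha-\Pi v\|_\omega\le2\delta\|v\|_2$.

If $m=1$ and $\|d\|_{[0,N)}\le\delta\sigma/(16\gamma\sqrt S)$, then $T\ge S$ suffices in place of (3), provided that the sum in (2) starts at $j=0$.

*Proof.* Scale the record so that $\sigma=1$. Extend $w^0$ beyond the record with zero input, so that $\|u^0\|_2\le3\chi$. Let $H^0$ be (2) with $w^0$ in place of $w^d$. We use $\sum_{j\ge1}\rho^{2j}\le\tau/2$ and $\sum_k\omega_k^2\le S$. By (1), we also have $8\gamma\chi\tau\rho^l\le\delta$ and $S\ge9$.

The noise on $[l,N)$ contributes at most $\sqrt S\|d\|_{[l,N)}\le\delta\beta/4$ to the weighted Frobenius norm of $H-H^0$. In column $j$, the noise on $[0,l)$ has weight at most $\rho^{l+1+j-S}$. It contributes at most $\chi\rho^l\sqrt\tau\le\delta\beta/2$. Hence

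$$
\|(H-H^0)\alpha\|_\omega\le\delta\beta|\alpha|.\tag{4}
$$

Since $H^0\alpha$ is the restriction of a trajectory, i) follows. We prove ii) in five steps.

*Step 1: Duality.* A row power series $a$ defines the functional $w\mapsto(aw)_{L-1}$. Its dual norm is given by $\|a\|_*^2=\sum_{i\ge0}|a_i|^2/\omega_{L-1-i}^2$. Let $\|a\|_*=1$ and $f=a\Pi$. We claim that

$$
\|f\|_2\le\delta+\beta^{-1}\|aw^0\|_{[S,N)}.\tag{5}
$$

The right-hand side is the support function of the closed convex set $\{H^0\alpha+r:\beta|\alpha|\le1,\ \|r\|_\omega\le\delta\}$. Also, $(a\Pi v)_{L-1}\le\|f\|_2\|v\|_2$. By separation, (5) places $\Pi v$ in this set whenever $\|v\|_2\le 1$. Together with (4), this gives ii).

Suppose that (5) fails, so that $\|f\|_2>\delta$. Lemma 2 gives $\|f\|_*\le\gamma$. By the Cauchy–Schwarz inequality,

$$
\sum_{i\ge S}|f_i|\le\gamma\tau\rho^l\le\frac{\delta}{8\chi},\qquad \|f\|_\infty\le2\sqrt S\,\|f\|_2=:\gamma\Lambda.\tag{6}
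$$

We have $8\rho^l\le\Lambda\le2\sqrt S$, and hence $1+\Lambda^{-2}\le\rho^{-2l}$. Moreover, $\|a\|_\infty\le\sqrt S$ and $\langle|a|^2\rangle_r\le\rho^{-2L}$ for $r<1/\rho$.

Let $M=(I-KG)^{-1}$, $\mu=\det M$ and $g=a\begin{bmatrix}I\\G\end{bmatrix}$. Let $\Pi_u$ be the upper block row of $\Pi$. Then $f=g\Pi_u$ and $\mu g=a\Pi\begin{bmatrix}I\\0\end{bmatrix}\operatorname{adj}M$. Thus $g$ is meromorphic on $|z|<1/\rho$, and there

$$
\mu(0)=1,\qquad|\mu|\le\gamma^m,\qquad|\mu g|\le\gamma^m|a|,\qquad|f|\le\gamma|g|.\tag{7}
$$

Write $aw^0=gu^0\equiv s+s'\pmod{z^N}$, with $s$ supported on $[0,S)$ and $s'$ on $[S,N)$. The failure of (5) gives

$$
\|s'\|_2<\beta\|f\|_2=\Lambda/(8\sqrt S).\tag{8}
$$

*Step 2: The initial part.* Put $B_0=\gamma^m\chi\sqrt S$. By (7) and (8), $\|\mu gu^0\|_2\le3B_0$ and $\|\mu s'\|_2\le2B_0$. Thus $\|\mu s\|_{[0,N)}\le5B_0$.

The Schwarz lemma gives $|\mu|\ge1/2$ on $|z|\le1/(4\gamma^m)$. Applying Parseval's identity to $gu^0$ on that circle yields $\|s\|_2\le6B_0(4\gamma^m)^S$. Since $4\gamma^m\le\rho^{-ml}$ and $N\ge T$,

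$$
\|\mu s\|_{[N,\infty)}\le\gamma^m\rho^{N-S}\|s\|_2\le3B_0\,\rho^{N-S-ml(S+1)}\le3B_0.
$$

Consequently, $\|\mu s\|_2\le8B_0$.

*Step 3: A scalar filter.* Put $\Lambda'=32\chi\sqrt S\,\Lambda$ and define

$$
E=\mu\cdot(1,\ g/\Lambda,\ s/\Lambda'),\qquad\mathcal I(r)=\langle\log|E|\rangle_r.
$$

The row $E$ is analytic on $|z|<1/\rho$, and $|E|\le|(\mu,\mu g/\Lambda)|\,|(1,s/\Lambda')|$. Let $1\le r<1/\rho$. By (7) and concavity of the logarithm,

$$
\langle\log|(\mu,\mu g/\Lambda)|\rangle_r\le m\log\gamma+\tfrac12\log(1+\rho^{-2L}\Lambda^{-2})\le(ml+L+l)/\tau.
$$

The second factor is a polynomial of degree at most $S$, so its mean logarithm increases by at most $S/\tau$ from radius $1$ to radius $r$. Using $\langle\log|\mu|\rangle_1\ge0$ and Step 2, we get

$$
\langle\log|(1,s/\Lambda')|\rangle_r\le S/\tau+\langle\log|(\mu,\mu s/\Lambda')|\rangle_1\le(S+ml+l)/\tau.
$$

Thus $\mathcal I(r)\le3mS/\tau$. As $\log|E|$ is subharmonic, $\mathcal I$ is convex in $\log r$, and $\mathcal I(1)\ge\log|E(0)|\ge0$. With $\theta=1/(96mS^2)$, it follows that

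$$
\mathcal I(e^\theta)-\mathcal I(1)\le3mS\theta=1/(32S).
$$

Let $O$ be the outer function on $|z|<e^\theta$ with boundary modulus $|E|$ (Garnett, 1981). It has no zeros, satisfies $|O|\ge|E|$, and has $\langle\log|O|\rangle_1=\mathcal I(e^\theta)$. Define

$$
F=E/O=(b,\ \varphi/\Lambda,\ \psi/\Lambda'),\qquad\text{so that }\varphi=bg,\quad\psi=bs.
$$

Since $1-x^2\le-2\log x$, we obtain

$$
|F|\le1\ \text{ on }|z|<e^\theta,\qquad\langle1-|F|^2\rangle_1\le1/(16S).\tag{9}
$$

*Step 4: The filter retains the energy of $f$.* By construction,

$$
\varphi u^0\equiv\psi+bs'\pmod{z^N}.\tag{10}
$$

Hence $\|\psi\|_{[0,N)}\le4\chi\Lambda$. By (9), $\|\psi\|_{[n,\infty)}\le\Lambda'e^{-\theta n}$ for all $n\ge0$. With (3), this gives $\|\psi/\Lambda'\|_2^2\le1/(32S)$.

The function $\vartheta=|b|^2+|\varphi|^2/\Lambda^2$ is therefore at most $1$ and satisfies $\langle1-\vartheta\rangle_1\le1/(8S)$. On the unit circle we have $|g|\ge|f|/\gamma$ and $|f|/\gamma\le\Lambda$, so

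$$
|\varphi|^2=\vartheta\,\frac{|g|^2}{1+|g|^2/\Lambda^2}\ge\vartheta\,\frac{|f|^2}{2\gamma^2}.
$$

Integrating and using (6) yields

$$
\|\varphi\|_2^2\ge\frac1{2\gamma^2}\Big(\|f\|_2^2-\frac{\|f\|_\infty^2}{8S}\Big)\ge\frac{\|f\|_2^2}{4\gamma^2}=\frac{\Lambda^2}{16S}.
$$

*Step 5: Excitation.* Let $\varphi'$ consist of the first $T$ coefficients of $\varphi$. By (9), the remaining coefficients have $\ell_1$ norm at most $t=2\Lambda e^{-\theta T}/\theta$. On the interval $[l+T-1,N)$, the filter $\varphi'$ uses only samples from $[l,N)$. There, $\varphi'u^d$ has norm at least $\|\varphi'\|_2\ge\|\varphi\|_2-t$, by Assumption 3. Restricting (10) to this interval gives

$$
\begin{aligned}
\|s'\|_2&\ge\|\varphi\|_2-t-2\chi t-\Lambda\|d\|_{[l,N)}-\Lambda'e^{-\theta T}\\
&\ge\frac{\Lambda}{4\sqrt S}-\frac{\Lambda}{16\sqrt S}-\Lambda\chi e^{-\theta T}\big(6/\theta+32\sqrt S\big).
\end{aligned}
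$$

By (3), $e^{\theta T}\ge(16m\chi S)^3$, so the last term is at most $\Lambda/(16\sqrt S)$. This contradicts (8).

*Single input.* The first noise estimate above now applies to all of $d$, which proves (4). Since $g$ is scalar, $f^\top u^0=\Pi_u^\top(aw^0)$. If $\|f\|_2>\delta$, then truncating $f$ after $T\ge S$ coefficients and using (6) gives

$$
\gamma\|aw^0\|_{[0,N)}\ge\|f^\top u^0\|_{[0,N)}\ge\|f\|_2-\delta/4-\|f\|_\infty\|d\|_{[0,N)}\ge\|f\|_2/2.
$$

This proves (5) with $[0,N)$ in place of $[S,N)$. ∎

Proofs of the classical lemma remove the state by filtering the data with the characteristic polynomial, which is where the order enters. The filter $b$ takes over this role. It cancels the unstable poles and limits the gain of $g$, and its memory is bounded independently of the order.

## 4. Data-driven MPC with plant-independent terminal ingredients

We state the scheme in Section 4.1 and analyze the closed loop in Section 4.2.

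### 4.1 MPC scheme

Choose an accuracy $\eta\in(0,1/2]$ and a cost level $\bar J\ge1$. Put $c_k=1-\eta\min\{k+1,L\}/L$. Given the measured extended state $\xi_t=w_{[t-l,t-1]}$, solve

$$
\begin{aligned}
\min_{\alpha,\bar w}\quad&\sum_{k=0}^{L-1}|\bar w_k|^2+\gamma^2|\bar\xi_L|^2+\delta\beta^2|\alpha|^2+\delta^{-1}\|H\alpha-\bar w\|_\omega^2\\
\text{s.t.}\quad&\bar w_{[-l,-1]}=\xi_t,\qquad\bar w_k=0\ \ (k<-l),\\
&\bar w_k\in c_k\mathbb W\ \ (0\le k<L),\\
&\bar\xi_L=\bar w_{[L-l,L-1]},\qquad|\bar\xi_L|\le1/(4\gamma).
\end{aligned}\tag{11}
$$

The input component of $\bar w_0$ is applied, and (11) is solved again at time $t+1$.

The last two cost terms are the regularization and slack penalties of Coulson et al. (2019) and Berberich et al. (2021a), extended to the discounted past. The problem is strictly convex, and $\alpha$ can be eliminated offline.

**Assumption 5.** With $\Gamma=5\gamma^2\bar J$,

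$$
L\ge2\Gamma l\log(3\gamma^2/\delta),\qquad\delta\le\eta^2/(80\,\Gamma L^2).
$$

These conditions and (1) can always be met together, because the smallest admissible $L$ grows only like $\log^2(1/\delta)$ as $\delta\to0$.

### 4.2 Closed-loop guarantees

In this section, $w=w^0+d$ denotes the online signals, and $\bar d_t=|d_{[t-l,t]}|$. For the past $h=(h_k)_{k<0}$ of a trajectory, put

$$
W(h)=\sum_{k<0}e^{k/l}|h_k|^2.
$$

Let $V_\eta(h)$ be the least value of $\sum_{k\ge0}|w_k|^2$ over trajectories with past $h$ and $w_k\in(1-\eta)\mathbb W$ for all $k\ge0$. This is the infinite-horizon optimum for a designer who knows the plant.

**Theorem 6.** Suppose that the hypotheses of Theorem 4 and Assumption 5 hold. Let the past $h$ of $w^0$ at time $0$ satisfy $Y_\eta:=V_\eta(h)+W(h)\le\bar J$, and let $\bar d_t\le\delta$ for all $t\ge0$. Put $\Theta=4\Gamma l$. Then:

i) Problem (11) is feasible, and $w_t,w_t^0\in\mathbb W$, for all $t\ge0$.

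ii) For all $t\ge0$,

$$
|w_t^0|^2\le3\Big(1-\frac1\Theta\Big)^tY_\eta+\frac3{\Theta\delta^2}\sum_{j=0}^t\Big(1-\frac1\Theta\Big)^{t-j}\bar d_j^{\,2}.
$$

iii) If the online noise vanishes, then $\sum_{t\ge0}|w_t|^2\le V_\eta(h)+\eta Y_\eta$.

*Proof.* Assumption 5 gives $L\ge\Theta>l$ and

$$
20\gamma\sqrt{\delta\bar J}\le\eta/L\le\eta/\Theta.\tag{12}
$$

The choice $\alpha=0$, $\bar w_{[0,L-1]}=0$ is always feasible.

Define $V(h)$ like $V_\eta(h)$, but with the constraints $w_k\in c_k\mathbb W$. Then $V\le V_\eta$, and a finite value is attained by weak compactness. Put $Y=V+W$.

Consider a time at which the past $h$ of $w^0$ has $Y\le\bar J$, and shift this time to $0$. Write $\bar d$ for the current value of $\bar d_t$, and put $Z=Y+\bar d^{\,2}/\delta^2\le2\bar J$.

*Step 1: The optimal trajectory decays.* Let $w^*$ attain $V$. Put $V_j=\|w^*\|_{[j,\infty)}^2$, and let $W_j$ be the value of $W$ on the past of $w^*$ at time $j$. As along any signal,

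$$
W_{j+1}=e^{-1/l}(W_j+|w_j^*|^2)\le W_j+|w_j^*|^2-W_j/(2l).\tag{13}
$$

Set $w^*$ to zero from time $j$ on and apply $\Pi$. By Lemma 2, this continues the past with energy at most $\gamma^2W_j$. If $\gamma^2W_j\le1/4$, the continuation is admissible, so $V_j\le\gamma^2W_j$. Otherwise, $V_j\le\bar J\le4\gamma^2\bar JW_j$. In both cases,

$$
V_j+W_j\le\Gamma W_j.\tag{14}
$$

By (13) and (14), $V_j+W_j\le e^{-j/(2\Gamma l)}Y$. Hence

$$
\gamma^2|w^*_{[L-l,L-1]}|^2\le3\gamma^2W_L\le\delta Y\le1/16.
$$

*Step 2: A candidate for (11).* Let $v$ and $h^{\rm far}$ be the restrictions of $w^*$ to $[-l,L)$ and to $k<-l$. Then $\|v\|_2^2\le3Y$, and

$$
\gamma\|h^{\rm far}\|_\omega\le\gamma\rho^l\sqrt{eW}\le\delta\sqrt Y.
$$

For $k<L$ we have $\Pi v-v=(I-\Pi)h^{\rm far}$, so $\|\Pi v-v\|_\omega\le2\delta\sqrt Y$.

Take $\alpha$ from Theorem 4 ii), and set $\bar w_k=w_k^*$ for $0\le k<L$. This candidate is feasible by Step 1. It satisfies

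$$
\|H\alpha-\bar w\|_\omega\le(2\sqrt3+2)\delta\sqrt Y+\bar d\le6\delta\sqrt Z.
$$

The optimal value $J^*$ of (11) therefore obeys

$$
J^*\le V+40\delta Z\le2Z.\tag{15}
$$

*Step 3: From the optimizer to a true trajectory.* Now let $(\alpha,\bar w)$ be optimal. By Theorem 4 i), some $w'\in\mathcal B$ has

$$
\|\bar w-w'\|_\omega\le\|\bar w-H\alpha\|_\omega+\delta\beta|\alpha|\le\sqrt{2\delta J^*}\le2\sqrt{\delta Z}.
$$

Let $\hat w$ equal $h$ for $k<0$, $\bar w$ on $[0,L)$, and zero afterwards, except that its input at time $0$ is the actual input $u_0^0$. Then $\|\hat w-\bar w\|_\omega\le2\delta\sqrt Z$ and $\|\hat w\|_\omega\le3\sqrt Z$.

The trajectory $\tilde w=\Pi\hat w$ has past $h$ and input $u_0^0$ at time $0$. Hence $\tilde w_0=w_0^0$. Since $\tilde w-\hat w=(\Pi-I)(\hat w-w')$,

$$
\|\tilde w-\bar w\|_\omega\le\big(2\gamma(2\sqrt\delta+2\delta)+2\delta\big)\sqrt Z\le5\gamma\sqrt{\delta Z}.\tag{16}
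$$

Lemma 2 with the weights $\min\{1,\rho^{L-k}\}$ gives

$$
\|\tilde w\|_{[L,\infty)}\le\gamma|\bar\xi_L|+\gamma\rho^l\|\hat w\|_\omega\le\gamma|\bar\xi_L|+\delta\sqrt Z.\tag{17}
$$

Put $\Delta=6\gamma\sqrt{\delta Z}$, which is at most $\eta/L$ by (12). By (16) and convexity, $\tilde w_k\in c_{k-1}\mathbb W$ for $0\le k<L$, where $c_{-1}=1$. The measured sample $\tilde w_0+d_0$ is also within $\Delta$ of $\bar w_0$, so it lies in $\mathbb W$. By (17), $|\tilde w_k|\le1/2$ for $k\ge L$.

The shift of $\tilde w$ is thus admissible for the value $V^+$ at the next time. From (12) and (15)–(17),

$$
|w_0^0|^2+V^+\le(\sqrt{J^*}+\Delta)^2\le V+20\gamma\sqrt\delta\,Z\le V+\eta Z/\Theta.\tag{18}
$$

*Step 4: Decrease.* Add (13), applied along $w^0$, to (18), and use $Y\le\Gamma W$. This gives

$$
Y^+\le Y-\frac{2Y}\Theta+\frac Z\Theta=\Big(1-\frac1\Theta\Big)Y+\frac{\bar d^{\,2}}{\Theta\delta^2}\le\bar J.
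$$

The argument therefore applies at all times, which proves i). Iterating the inequality and using $|w_t^0|^2\le3Y_{t+1}$ proves ii). Without online noise, $\sum_tY_t\le\Theta Y_0$, and summing (18) proves iii). ∎

The terminal cost need not be a control Lyapunov function, and the terminal set need not be invariant. Their role is (17): up to a small error, they bound the cost of an admissible continuation for every plant in the class. The price is the lower bound on $L$. Apart from the use of $\Pi$, the argument follows the detectability analysis of Grimm et al. (2005) and the relaxed dynamic programming of Grüne and Rantzer (2008).

**Remark 7.** Suppose that the model-based problem with the full constraint set $\mathbb W$ has finite cost from $h$. By scaling, Theorem 6 covers $(1-\eta)h$ once $\bar J$ is large enough. In this sense, the guaranteed region and cost approach the model-based optimum. Without online noise, the state of any exponentially detectable realization converges exponentially as well.

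## 5. The required amount of data

The excitation order (3) is quadratic in $S$, whereas the classical order $L+n$ is linear. We now show that the quadratic growth is unavoidable. Section 5.1 constructs two plants without a common stabilizer, Section 5.2 makes them indistinguishable, and Section 5.3 draws the conclusions. Pairs of plants that are hard to stabilize jointly were also used for lower bounds by Zeng et al. (2023).

Throughout this section, $\tau\ge2$, $\kappa=4/\tau$ and $\mathbb D=\{|z|\le e^{1/\tau}\}$. Note that $e^{1/\tau}\le1+\kappa/2$. Symbols introduced inside earlier proofs are reused.

### 5.1 An integrator of unknown sign

**Lemma 8.** There is an absolute constant $\gamma_0$ with the following property. Let $\varphi,M,g$ be real rational functions with $\varphi(1)=M(0)=1$. Suppose that $|\varphi|\le2$ and $|M|,|Mg|\le e$ on $\mathbb D$. Put

$$
G_1=\frac{\kappa z\varphi}{1-z},\qquad G_\pm=\begin{bmatrix}\pm G_1&\mp zg\\0&1/M\end{bmatrix}.
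$$

Then $G_\pm\in\mathcal G(\gamma_0,\tau)$, and no LTI controller stabilizes both. The same holds for the pair $\pm G_1$, and for either pair after adding zero rows or columns.

*Proof.* Let $m_1=(1-z)/(1+\kappa-z)$ and $n_1=m_1G_1$. On $\mathbb D$, $|m_1|\le3$ and $|n_1|\le8$. Since $n_1(1)=1$, the function $x=(1-zn_1)/m_1$ is analytic on $\mathbb D$. On the boundary $|1/m_1|\le5$, so $|x|\le85$.

Use the controllers $K_1=-z/x$ for $G_1$ and $K_2=M-1$ for $1/M$. Both vanish at $0$. Their closed-loop matrices are

$$
\begin{bmatrix}m_1\\n_1\end{bmatrix}\begin{bmatrix}x&z\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}M\\1\end{bmatrix}\begin{bmatrix}1&1-M\end{bmatrix}.
$$

We have $G_\pm=U_\pm\operatorname{diag}(G_1,1/M)$ with $U_\pm=\begin{bmatrix}\pm1&\mp zgM\\0&1\end{bmatrix}$. Both $U_\pm$ and $U_\pm^{-1}$ are bounded on $\mathbb D$ by an absolute constant. The controller $\operatorname{diag}(K_1,K_2)U_\pm^{-1}$ therefore proves membership.

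Suppose that one controller stabilizes both plants, with closed-loop matrices $\Pi_\pm$. Let $X_\pm$ have the columns $(m_1,0,\pm n_1,0)^\top$ and $(0,M,\mp zgM,1)^\top$. These matrices have full column rank on $[0,1]$. With $\dagger$ denoting the pseudoinverse, the identities

$$
\Pi_\pm X_\pm=X_\pm,\qquad\Pi_-\Pi_+=\Pi_-,\qquad\Pi_+=X_+X_+^\dagger\Pi_+
$$

hold near $0$, and hence on $[0,1]$ by real analyticity.

The real continuous matrix $Q=X_+^\dagger\Pi_+X_-$ satisfies $\Pi_-X_+Q=X_-$, so it is invertible on $[0,1]$. However, $X_-(0)=X_+(0)$ gives $\det Q(0)=1$, while $X_-(1)=X_+(1)\begin{bmatrix}-1&*\\0&1\end{bmatrix}$ gives $\det Q(1)=-1$. This is a contradiction.

For $\pm G_1$, delete the second input and output. Additional zero outputs add zero rows to $X_\pm$, and additional unused inputs add identity blocks. ∎

The second part is the parity obstruction to simultaneous stabilization (Vidyasagar and Viswanadham, 1982).

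### 5.2 Hiding the integrator

We choose $\varphi$ as a low-pass filter. Over $N$ samples, the response of $G_1$ then has about $N/\tau$ degrees of freedom, up to logarithmic factors. The class $\mathcal G(\gamma_0,\tau)$ allows about $\tau$ slow modes in the second channel. These can cancel the response until $N$ is about $\tau^2$.

**Lemma 9.** There is an absolute constant $c_*>0$ with the following property. Let $0<\varepsilon\le1/2$ and $\lambda=\log(\tau/\varepsilon)$, and suppose that

$$
\lambda^2\le c_*\tau,\qquad1\le N\le c_*\tau^2/\lambda^2.\tag{19}
$$

Let $v$ be a real polynomial with $\deg v<N$ and $\|v\|_2\le1$. Then there are $t_0,t_1\in[-\varepsilon/2,\varepsilon/2]$ and functions $\varphi,M$ such that the following holds for $\tilde v=v+t_0+t_1z^N$. For every real polynomial $\zeta$ with $\deg\zeta<N$ and $\|\zeta\|_2\le4\tau$, there is $g$ with

$$
\|\varphi\zeta-g\tilde v\|_2\le\varepsilon/(12\tau).\tag{20}
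$$

The triple $\varphi,M,g$ satisfies the hypotheses of Lemma 8, and $G_\pm$ have order at most $\tau$.

*Proof.* Below, $C$ denotes absolute constants. We take $c_*\le1$, so that $N\le\tau^2$. Put

$$
q=\lceil C_1\lambda\rceil,\qquad b=q\kappa,\qquad B=4b,\qquad\varphi=\Big(\frac b{1+b-z}\Big)^q.
$$

The constant $C_1$ is fixed in Step 2. Then $c_*$ is taken small in terms of $C_1$, so that in particular $B\le1/2$. We have $|\varphi|\le(1-\frac1{2q})^{-q}\le2$ on $\mathbb D$, and $|\varphi|\le2^{-q}$ for $|z-1|\ge3b$.

*Step 1: An annulus on which $\tilde v$ is not too small.* Let $\Psi(z)=\max\{1,|z|\}^N/|\tilde v(z)|$. Choose $t_0,t_1$ independently and uniformly. For each $z$, the expectation of $\Psi(z)^{1/2}$ is at most $3/\sqrt\varepsilon$. To see this, integrate over $t_0$ if $|z|\le1$ and over $t_1$ otherwise. Hence some choice satisfies

$$
\Psi(1)^{1/2}+\frac1\pi\int_{|z-1|\le1}\Psi^{1/2}\,dA\le\frac6{\sqrt\varepsilon}.\tag{21}
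$$

Split $[3b,4b]$ into $N+1$ equal intervals. The interior of one of them does not contain $|z-1|$ for any zero $z$ of $\tilde v$. Let $r$ be its midpoint and $s=b/(4N+4)$. The annulus $\mathcal A=\{r-s\le|z-1|\le r+s\}$ has distance at least $s$ from all zeros.

On the disc of radius $s/N$ about $z\in\mathcal A$, factorizing $\tilde v$ shows that $|\tilde v|\le e|\tilde v(z)|$. Thus $\Psi\ge e^{-2}\Psi(z)$ on that disc. By (21) and $s\ge1/(2\tau^3)$,

$$
\Psi\le36e^2(N/s)^4/\varepsilon\le\tau^C/\varepsilon\quad\text{on }\mathcal A.
$$

*Step 2: Construction of $g$.* The function $F=\varphi\zeta/\tilde v$ is at most $2^{-q}\tau^C/\varepsilon$ in modulus on $\mathcal A$. Let $g$ be the sum of its principal parts at the poles in $|z-1|<r$. This is a real rational function. The Cauchy integrals over the inner and outer boundary of $\mathcal A$ give

$$
|g|\le\varepsilon_1\ \text{ for }|z-1|\ge r,\qquad|F-g|\le\varepsilon_1\ \text{ for }|z-1|\le r,
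$$

where $\varepsilon_1=2^{-q}\tau^C/\varepsilon$ and $C$ does not depend on $C_1$.

The function $\varphi\zeta-g\tilde v=(F-g)\tilde v$ is analytic on the closed unit disc. Use the left-hand expression where $|z-1|\ge r$ and the right-hand one elsewhere. This bounds its modulus there by $(\tau+1)\varepsilon_1+4\tau^22^{-q}$. A large enough $C_1$ gives (20) and $\varepsilon_1\le1$.

*Step 3: Construction of $M$.* Let $z_1,\dots,z_k$ list the zeros of $\tilde v$ in $|z-1|<r$ with multiplicity, together with $q$ copies of $1+b$. This list does not depend on $\zeta$, and it contains all poles of $g$.

By (21), $|\tilde v(1)|\ge\varepsilon/36$. On $|z-1|\le8b$ we have $|\tilde v|\le(\tau+1)e^{8bN}$. Jensen's formula gives $k\le C(bN+\lambda)+q$. By (19), a small enough $c_*$ ensures $6Bk\le1$.

Define $M_0=\prod_{i=1}^k\frac{z-z_i}{z-1-4B}$. Write $z_i=1+x_i+\mathrm iy_i$, where $|x_i|,|y_i|\le B$. In the half-plane $\operatorname{Re}z\le1+B$,

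$$
|z-1-4B|^2-|z-1-x_i|^2=(4B-x_i)\big(4B+x_i-2\operatorname{Re}(z-1)\big)\ge3B^2\ge y_i^2.
$$

Pairing conjugate zeros shows that $|M_0|\le1$ in this half-plane. The half-plane contains both $\mathbb D$ and the disc $|z-1|\le r$. The function $M_0g$ is analytic in it and is bounded by $1$ where $|z-1|\ge r$. By the maximum principle, the same bound holds where $|z-1|\le r$. Finally,

$$
|M_0(0)|\ge\Big(\frac{1-B}{1+4B}\Big)^k\ge e^{-6Bk}\ge e^{-1}.
$$

Thus $M=M_0/M_0(0)$ has the required bounds. The two columns of $G_\pm$ have McMillan degrees at most $q+1$ and $k$. Since $q\le\tau/32$ and $k\le1/(6B)\le\tau/96$, the order is at most $\tau$. ∎

### 5.3 Matching bounds

We consider two kinds of experiment. Both have the input budget $\|u^d\|_2\le1$.

- **(R)** The input is fixed in advance and the plant starts at rest. The noise satisfies $\|d\|_{[0,N)}\le\varepsilon$.
- **(F)** Each input may depend arbitrarily on earlier measurements. The initial condition is unknown, which we model by $|d_0|\le2\tau$ and $\|d\|_{[1,N)}\le\varepsilon$.

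**Theorem 10.** Let $m,p\ge2$ and $0<\varepsilon\le1/2$, and let (19) hold. For every experiment of type (R) or (F) and length $N$, there are a record and two plants in $\mathcal G(\gamma_0,\tau)$ of order at most $\tau$ such that:

i) each plant produces the record under admissible noise;

ii) no LTI controller stabilizes both plants.

*Proof.* We use $G_\pm$, padded with zeros. Let $u^{(1)},u^{(2)}$ be the first two components of the recorded input. Let $\zeta$ be the polynomial of degree less than $N$ that is congruent to $\kappa u^{(1)}/(1-z)$. All congruences are modulo $z^N$. The coefficients of $\zeta$ are at most $\kappa\sqrt N\le4$ in modulus, so $\|\zeta\|_2\le4\tau$.

*Type (R).* Apply Lemma 9 with $v=u^{(2)}$. Let the second recorded output be congruent to $(u^{(2)}+t_0)/M$, and let all other outputs be zero. Add the disturbance $t_0$ to the second input at time $0$. Both plants then reproduce the second output. Their first output is congruent to $\pm z(\varphi\zeta-g\tilde v)$. By (20), the total noise has norm at most $\varepsilon$.

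*Type (F).* Apply Lemma 9 with $v=1$, which fixes $t_0$ and $M$ before the experiment starts. Put $U=2\tau+u^{(2)}$. Answer the inputs with $U/M$ as second output and zero as every other output. This rule is causal, so it determines a record.

On the unit disc, $\tau\le|U|\le3\tau$. Hence the polynomial $\zeta'\equiv(1+t_0)\zeta/U$ of degree less than $N$ has $\|\zeta'\|_2\le5\le4\tau$. Take the function $g$ that Lemma 9 provides for $\zeta'$. Add $2\tau$ to the second input at time $0$. Both plants then reproduce the second output, and their first output is congruent to

$$
\pm z(\varphi\zeta-gU)\equiv\pm\frac{zU}{1+t_0}\,(\varphi\zeta'-g\tilde v).
$$

It vanishes at time $0$, and by (20) its norm on $[0,N)$ is at most $\varepsilon/3$.

In both cases, Lemma 8 gives membership in the class and ii). ∎

Let $N^*$ be the least length for which some experiment, followed by some map from records to LTI controllers, stabilizes every $G\in\mathcal G(\gamma,\tau)$ under all admissible noise.

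**Corollary 11.** Fix $m$, $p$, $\gamma\ge\gamma_0$ and $a\ge3$, and let $\varepsilon=\tau^{-a}$. There are $c,C>0$ such that the following holds for all large $\tau$.

i) If $m,p\ge2$, then for either type of experiment,

$$
c\,\tau^2/\log^2\tau\ \le\ N^*\ \le\ C\,\tau^2\log^5\tau.
$$

ii) If $m=1$, then for type (R),

$$
\tau/2\ \le\ N^*\ \le\ C\,\tau\log^2\tau.
$$

The upper bounds are attained by the linear law that (11) implements near the origin.

*Proof.* The lower bound in i) is Theorem 10. For ii), let $N\le\tau/2$ and apply Lemma 8 to $\pm G_1$ with $\varphi=z^N$. Both plants produce zero output during the experiment.

For the upper bounds, take $\eta=1/2$, $\bar J=1$, $\chi=2\tau\sqrt m$ and $\delta=\tau^{-9/4}$. For large $\tau$, (1) and Assumption 5 hold with $l=O(\tau\log\tau)$ and $L=O(\tau\log^2\tau)$. Theorem 4 needs $T=O(\tau^2\log^5\tau)$ in general, and $T=S$ in case ii).

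For $i=1,\dots,m$, apply an impulse of size $m^{-1/2}$ to input $i$ at time $l+iT-1$. Take $N=l+(m+1)T-1$. The input Hankel matrix is $m^{-1/2}$ times a permutation matrix, so $\sigma=m^{-1/2}$. Since $\tau^{-3}=o(\delta/\sqrt S)$, the noise conditions of Theorem 4 hold for large $\tau$.

For small $\xi_t$, the constraints on the predicted samples in (11) are inactive, and the applied input is linear in $\xi_t$. This defines an LTI controller $\hat K$ with $\hat K(0)=0$. Apply Theorem 6 with $h=0$ and a small impulse $d$. The loop remains in the linear region, and its response $w^0=-\hat\Pi d$ decays exponentially, where $\hat\Pi$ is the closed-loop matrix of $\hat K$. Hence $\hat K$ stabilizes $G$. ∎

The fundamental lemma determines a minimal plant of order at most $\tau$ from $O(m\tau)$ exact samples. Theorem 10 shows that this linear count does not survive worst-case noise of any inverse-polynomial size, even for plants with a fixed robustness margin.

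**Remark 12.** An order bound alone cannot replace Definition 1. For small $b>0$, the first-order plants $\pm bz/(1-z)$ both explain a zero output record under the noise bound. The sign argument of Lemma 8 shows that they have no common LTI stabilizer. For uniform stabilization from a noisy experiment with a fixed length and input budget, an order bound is therefore neither necessary nor sufficient.

## 6. Conclusion

An achievable gain and decay rate can replace the order, the lag and controllability as prior knowledge in data-driven MPC. With sufficiently exciting and accurate data and a sufficient horizon, one pair of terminal ingredients serves all such plants. We also determined the necessary data length up to logarithmic factors in the settings of Corollary 11.

The numerical constants are large, and we do not claim that the noise threshold or the dependence on $\gamma$ is optimal. The lower bound concerns worst-case noise and LTI controllers, so it does not restrict controllers that continue to learn online. The optimal length remains open for feedback experiments from rest, for several inputs with a single output, and for a single input with a large initial transient.
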